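# On Asymptotically Normal Estimation of Arbitrary Preferential Attachment Functions from One Snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract:** For fixed $k\ge2$ we construct an estimator of $f(k)/f(1)$, and a standard error, from one unlabelled and unrooted preferential attachment tree. The studentized estimator is asymptotically standard normal as soon as the number $N_{>k}$ of vertices of degree larger than $k$ tends to infinity in probability. No monotonicity, growth or Malthusian condition is placed on the positive function $f$. The convergence is uniform when finitely many initial values of $f$ stay in a compact set, whatever the other values are. This gives confidence intervals with asymptotically exact coverage and length of order $N_{>k}^{-1/2}$. On average over $f(k)$, this order cannot be improved even from the complete history. The constants in the construction are large.

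**MSC 2010 subject classifications:** Primary 62G20; secondary 62G15, 60F05.
**Keywords and phrases:** Preferential Attachment Model, Asymptotic Normality, Confidence Interval, Branching Process.

## 1. Introduction

The preferential attachment model [2] explains the shape of a network by the way newcomers favour well-connected vertices. To measure that preference one needs an estimator together with its margin of error, and usually only the present state of the network is available.

Let $f:\mathbb N_+\to(0,\infty)$, write $f_j=f(j)$, and normalize $f_1=1$. The tree $G_2$ is a single edge. The tree $G_{n+1}$ arises by joining a new vertex to a vertex $v$ of $G_n$, chosen with probability proportional to $f(\deg v)$. We observe only the isomorphism class of $G_n$. Let $N_k(n)$ and $N_{>k}(n)$ count its vertices of degree $k$ and of degree larger than $k$.

Gao, van der Vaart, Castro and van der Hofstad [5] proved that the empirical estimator $\hat r_k=N_{>k}/N_k$ is consistent for $f_k$, up to scale, under a Malthusian condition. They asked whether it is asymptotically normal. For affine $f$ the degree counts satisfy a central limit theorem [9]. Gao and van der Vaart [4] treat parametric sublinear models. They prove normality of the maximum likelihood estimator based on the history, and of a snapshot estimator under conditions that they verify for eventually constant $f$. Another nonparametric snapshot method is proposed in [12].

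The general fluctuation theory of branching processes [6, 3] requires a Malthusian parameter and moment conditions, and its conclusions depend on the complex roots of the Malthusian equation. For $f_j=j^p$ with $p>1$, limit theorems for the degree counts are given in [14]. They imply that
$$\hat r_k/\hat r_1\to f_k\,\frac{2-p}{1-k(p-1)}\qquad(1<p<1+1/k),$$
so the empirical estimator itself cannot serve for all $f$.

We show that a different estimator is asymptotically normal, after studentization, for *every* $f$ with $N_{>k}(n)\to\infty$. The function may even change with $n$, provided finitely many of its initial values stay bounded away from zero and infinity. Thus one confidence interval is valid across the sublinear, linear, superlinear and irregular regimes. We do not decide the normality of $\hat r_k$, and we do not claim that our variance is the smallest possible.

Two ideas are used. First, we find linear relations among the probabilities of small subtrees that hold at every age. The unobserved ages, which are incidental parameters in the sense of Neyman and Scott [10], then drop out. Second, we prove a central limit theorem that does not need the variance to converge. At a fixed time of the continuous embedding, certain small subtrees are conditionally independent. We transfer this to a fixed size by averaging over a window of sizes whose width depends on the tree. This step is in the spirit of de-Poissonization and of Anscombe's theorem [1].

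Section 2 sets up the branching process. Section 3 constructs the estimator and states the main theorem, which is proved in Section 4. Section 5 gives consequences and the lower bound.

## 2. The underlying branching process

### 2.1. Rooted trees, hubs and twigs

Rooted trees are unlabelled, $|T|$ is the number of edges of $T$, and the degree of a vertex is its number of children plus one. Let $P_a$ be the path with $a$ edges, rooted at an end. The *broom* $B_{a,j}$ is $P_a$ with $j$ leaves attached to its other end. Thus $B_{a,1}=P_{a+1}$, and $B_{0,j}$ is a star.

Fix $k\ge2$ and put $r_0=k+108$ and $L=3r_0^3$. For $R>1$ let
$$\mathcal F_R=\{f:\ f_1=1,\ R^{-1}\le f_j\le R\text{ for }j\le 2L+2\}.$$
Every $f$ belongs to some $\mathcal F_R$. The constants in $\lesssim$ and $\asymp$ may depend on $k$ and $R$.

A *hub* of $G_n$ is a vertex of degree larger than $L+1$. Suppose that deleting an edge at a hub separates from it a component with between $k$ and $L$ edges. We call that component, rooted at the end of the deleted edge, a *twig*. Twigs contain no hubs and are disjoint.

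Let $\mathcal T=\{T:k\le|T|\le L\}$, and let $X_T$ be the number of twigs of shape $T$. We write
$$X(\phi)=\sum_{T\in\mathcal T}X_T\phi(T),\qquad H_r=1+\sum_{|T|\ge r}X_T,\qquad H=H_k .$$

### 2.2. The continuous random tree model

We use the embedding of [11, 13]. Each vertex gives birth at rate $f_j$ while its degree is $j$, independently of the others. Let $\Upsilon(t)$ be the family tree of one individual at age $t$, and let $Q$ be its generator.

Two independent copies with joined roots form a process $G(t)$. Let $\sigma_v$ be the birth time of $v$, and $\tau_n$ the time at which there are $n$ vertices. Then $G(\tau_n)=G_n$, and $\tau_\infty=\lim\tau_n$ may be finite. With $F(G)=\sum_v f(\deg v)$ the total preference, the variables
$$\mathcal E_n=F(G_n)(\tau_{n+1}-\tau_n)$$
are i.i.d. standard exponential and independent of $(G_n)$.

Put $p_T(t)=\mathbb P(\Upsilon(t)=T)$. A *characteristic* is a finitely supported function $\phi$ on finite rooted trees. Its *mean* is $\bar\phi(t)=\sum_T\phi(T)p_T(t)$, and $\phi$ is *null* if $\bar\phi\equiv0$. A superscript indicates the attachment function when needed.

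Write $\langle z_0,\dots,z_i\rangle$ for the convolution of the functions $e^{-z_lt}$ on $[0,\infty)$. It satisfies
$$\langle\dots,z\rangle-\langle\dots,z'\rangle=(z'-z)\langle\dots,z,z'\rangle.\tag{1}$$
The function $p_T$ is a sum, over the ways of growing $T$, of terms $c\langle z_0,\dots,z_{|T|}\rangle$. Here $c$ is a product of values among $f_1,\dots,f_{|T|}$, and the $z_l$ are the successive total preferences. So $z_0=1$, and $z_l\ge1+1/R$ for $l\ge1$.

Put $e_i(t)=e^{-t}(t\wedge1)^i$. For $f,g\in\mathcal F_R$ and $|T|\le2L+1$ it follows, on all of $(0,\infty)$, that
$$p_T\asymp e_{|T|},\qquad |p^g_T-p^f_T|\lesssim\sum_{i\le|T|+1}|g_i-f_i|\,e_{\max(i,|T|)}.\tag{2}$$

We shall use the notation
$$x_i=1+if_2,\qquad \eta=f_3-2f_2+1,\qquad w_j=f_1\cdots f_j,\qquad \chi(t)=(1-e^{-f_2t})/f_2 .$$
The path $P_i$ has probability $p_i=\langle x_0,\dots,x_i\rangle=e^{-t}\chi^i/i!$. By the binomial theorem,
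$$\varrho_b=\sum_{i=0}^b\frac{b!}{(b-i)!}(-f_2)^i1_{P_i}\quad\text{has mean}\quad e^{-x_bt}.$$

## 3. Asymptotic normality of the twig estimator

### 3.1. Identities that hold at every age

We call a dependence on $f$ *smooth* if it is rational, without poles at positive parameter values. The first lemma determines $f_2$ and $f_3$.

**Lemma 1.** *For $a\ge1$ and $b\ge0$ there is a characteristic $y_{a,b}$, free of $f$ and supported on $|T|=a+b+1$, with mean*
$$f_2\langle x_0,\dots,x_a,x_{a+1}+\eta,\dots,x_{a+b+1}+\eta\rangle.$$
*Let $r\ge2$ and $d_b=y_{r,b-1}-y_{r-1,b}$. In each of the following equations the two sides have the same mean:*
$$f_2(1_{P_r}-d_1)-\eta y_{r,0}=y_{r-1,0},\qquad 2f_2d_2+\eta y_{r,1}=d_1,\qquad 3f_2d_3+\eta y_{r,2}=d_2.\tag{3}$$

*Proof.* The displayed function is the probability of one particular history: $a$ attachments to leaves, then one to a vertex of degree two, then $b$ to leaves. Consider $P_{a-1}$ with paths of $1$ and $b+1$ edges attached to its end. Its probability is a combination of the functions with indices $(a+i,b-i)$, $0\le i\le b$, with positive integer coefficients free of $f$. Induction on $b$ gives $y_{a,b}$.

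Put $y_{r,-1}=f_21_{P_r}$ and
$$v_b=f_2\langle x_0,\dots,x_r,x_r+\eta,\dots,x_{r+b}+\eta\rangle=f_2\,p_r*\big(e^{-(x_r+\eta)t}\chi^b/b!\big).$$
By (1), for $b\ge0$,
$$\bar d_b=\eta v_b,\qquad v_b=\bar y_{r,b}+(b+1)f_2v_{b+1}.\tag{4}$$
Multiply the second relation by $\eta$ and take $b=0,1,2$. ∎

The second lemma lets us differentiate with respect to the unobserved age.

**Lemma 2.** *For $c,i\in\{0,1\}$ there are linear maps $\mathsf A_{c,i}$, smooth in $(f_2,f_3)$ and free of the other values of $f$, with the following property. Let $\phi$ have mean $h$ and be supported on $r\le|T|\le r+1$, where $r\ge2$. Then $\mathsf A_{c,i}\phi$ is supported on $r\le|T|\le r+7$ and has mean*
$$\int_0^tp_4(t-u)\,e^{-(\eta+(5+c)f_2)u}\,h^{(i)}(u)\,du .$$

*Proof.* Let $\mathsf S\phi(T)=\phi(T_1)$ if the root has exactly one child, with subtree $T_1$. Let
$$\mathsf J_b\phi(T)=\phi(T_1)\varrho_{b-1}(T_2)+\varrho_{b-1}(T_1)\phi(T_2)$$
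if the root has exactly two children. Both vanish otherwise.

Condition on the birth times of the children. With $\lambda'=\lambda+\eta+(b+1)f_2$, the two means have Laplace transforms
$$\frac{\hat h(\lambda+f_2)}{\lambda+1},\qquad \frac{f_2}{\lambda+1}\left[\frac{\hat h(\lambda')}{\lambda+x_b}+\frac{\hat h(\lambda+f_2)-\hat h(\lambda')}{\eta+bf_2}\right],$$
read as a limit if $\eta+bf_2=0$.

Put $\epsilon=\eta/f_2>-2$ and $\mathsf C_b=\mathsf S-(b+\epsilon)\mathsf J_b$. In the variable $x=(\lambda+1)/f_2$, the maps $f_2\mathsf S$ and $f_2\mathsf C_b$ send $\hat h$ to
$$\frac{\hat h(x+1)}x,\qquad\frac{x-\epsilon}{x(x+b)}\,\hat h(x+b+1+\epsilon).$$
Let $\rho_0=1$, $\rho_i=1/(x(x+1)\cdots(x+i-1))$ and $U_i=\rho_i-\epsilon\rho_{i+1}$. Up to powers of $f_2$, the maps $\mathsf S^i\mathsf C_{4-i}$ and $\mathsf S^i\mathsf C_{3-i}\mathsf S$ multiply $\hat h(x+5+\epsilon)$ by
$$\frac{U_i}{x+4}\quad(0\le i\le3),\qquad\frac{U_i}{(x+3)(x+4+\epsilon)}\quad(0\le i\le2).$$

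We claim that the span of these multipliers contains every proper rational function with denominator $x(x+1)\cdots(x+4)$. That space has the basis $\rho_i/(x+4)$, $0\le i\le4$. The first family spans the kernel of the functional $\ell:\rho_i/(x+4)\mapsto\epsilon^{4-i}$.

For $V=\sum_{i=1}^3\alpha_i\rho_i$, the function $V/(x+3)$ lies in the span of the second family when $(x+4+\epsilon)V$ is annihilated by $\rho_i\mapsto\epsilon^{3-i}$. This condition, together with $\ell(V/(x+3))=1$, reads
$$\begin{pmatrix}\epsilon^2(2\epsilon+4)&\epsilon(2\epsilon+3)&2\epsilon+2\\ \epsilon^3+\epsilon^2-2\epsilon+2&\epsilon^2+\epsilon-1&\epsilon+1\end{pmatrix}\alpha=\begin{pmatrix}0\\1\end{pmatrix}.$$
The last two columns have determinant $(\epsilon+1)(\epsilon+2)$. At $\epsilon=-1$ the first two have determinant $2$. So the solution of least norm exists and is smooth, which proves the claim.

Hence, for every polynomial $q$ of degree at most two, we can produce the mean $p_4*(e^{-(\eta+5f_2)u}q(\partial)h)$. Here we use $h(0)=h'(0)=0$. This settles $c=0$. For $c=1$ apply the same maps to $\mathsf S\phi$, and note that
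$$(\partial+1)\overline{\mathsf S\phi}=e^{-f_2u}h,\qquad(\partial+f_2)(\partial+1)\overline{\mathsf S\phi}=e^{-f_2u}h'.\qquad∎$$

For $2\le j\le r$, let $\phi_-$ and $\phi_+$ be the indicators of $B_{r-j+1,j-1}$ and $B_{r-j+1,j}$. Their means satisfy $h_+'=f_jh_--\mu h_+$, where $\mu=F(B_{r-j+1,j})$. So the two sides of
$$f_j\,\mathsf A_{c,0}\phi_--\mu\,\mathsf A_{c,0}\phi_+=\mathsf A_{c,1}\phi_+,\qquad c=0,1,\tag{5}$$
have the same mean.

When almost all vertices are young, (3) and (5) are badly conditioned. The last identity is designed for that situation.

**Lemma 3.** *For $2\le j\le r$ there is a characteristic $\psi_{r,j}$, smooth in $f_2,\dots,f_{2r+1}$, free of the other values, and supported on $r<|T|\le3r^3$, such that*
$$\phi_{r,j}=w_j^{-1}1_{B_{r-j,j}}-1_{P_r}-\psi_{r,j}$$
*is null.*

*Proof.* For $a,b\ge0$ define a sequence $z^{a,b}$ by
$$z_l=x_l\quad(l\le a),\qquad z_{a+i}=f_{i+1}+i+(a+bi)f_2\quad(i\ge0).$$
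Let $\beta_l^{a,b}=1_{P_l}$ for $l\le a$. If $T$ is $P_a$ with exactly $i$ subtrees $T_1,\dots,T_i$ hanging from its end, let $\beta^{a,b}_{a+i}(T)=w_i^{-1}\prod_c\varrho_b(T_c)$, and let it be zero otherwise.

Then $\beta_l^{a,b}$ is supported on $|T|\ge l$. Conditioning on the birth times along the path and of the $i$ children shows that its mean is $\langle z_0,\dots,z_l\rangle$. By Newton's interpolation formula, which is (1) iterated,
$$\Xi_m^{a,b}=\sum_{l\le m}\prod_{l'<l}(z_{l'}-z_m)\,\beta_l^{a,b}\quad\text{has mean}\quad e^{-z_mt}.$$

Take $a=r-j$ and $1\le b\le r^2$. For $r\le i\le2r$ we have $\zeta_i:=z^{a,b}_{a+i}=z^{a+bi,0}_{a+bi+i}$. If these $r+1$ numbers are distinct, then
$$\sum_{i=r}^{2r}\frac{\Xi^{a,b}_{a+i}-\Xi^{a+bi,0}_{a+bi+i}}{\prod_{i'\ne i}(\zeta_{i'}-\zeta_i)}\tag{6}$$
is null. It is supported on $|T|\le a+2r(b+1)\le3r^3$.

In both $\Xi$'s, the term of index $l\le r$ is a fixed characteristic times a fixed polynomial in $\zeta_i$ with leading term $(-\zeta_i)^l$. For the second $\Xi$ this holds because $a+bi\ge r$. The divided difference (6) removes the terms with $l<r$, and leaves $\beta_r^{a,b}-1_{P_r}$ for $l=r$. So (6) has the required form.

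Each equality $\zeta_i=\zeta_{i'}$ holds for at most one $b$, and $\binom{r+1}2<r^2$. We may therefore average (6) over $b$ with weights proportional to $\prod_{i<i'}(\zeta_i-\zeta_{i'})^2$. This removes the poles. ∎

### 3.2. Construction of the estimator

Put $\gamma_r=\frac14+\frac1{2r}$. Given $X\in[0,\infty)^{\mathcal T}$, we compute vectors $\hat f^{[r]}=(\hat f_j^{[r]})_{j\le r}$, with $\hat f^{[r]}_1=1$, for $r=2r_0,2r_0-1,\dots,k$.

- **Direct step ($r\ge r_0$).** Apply $X(\cdot)$ to (3) and solve for $(f_2,\eta)$ by least squares. Insert the resulting $(f_2,f_3)$ into the maps $\mathsf A_{c,i}$. For each $2\le j\le r$, apply $X(\cdot)$ to (5) and solve for $(f_j,\mu)$. The first coordinate is $\hat f_j^{[r]}$.
- **Refinement step ($r<r_0$).** Put $g_i=\hat f_i^{[\max(i,r+1)]}$ for $i\le2r+1$, and $\hat w_1=1$. For $2\le j\le r$ let
$$\hat w_j=\frac{X_{B_{r-j,j}}}{X_{P_r}+X(\psi^g_{r,j})},\qquad\hat f_j^{[r]}=\frac{\hat w_j}{\hat w_{j-1}}.$$
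- **Default.** Put $\hat f^{[r]}\equiv1$ instead if $H_r\le H^{\gamma_r}$, or if the step is singular or gives a nonpositive value of $f$.

The *twig estimator* is $\hat\theta(X)=\hat f_k^{[k]}$. Its standard error on the logarithmic scale is defined by
$$\hat s(X)^2=\sum_{T\in\mathcal T}\Big(\log\hat\theta\big(X+\sqrt{X_T}\,1_T\big)-\log\hat\theta(X)\Big)^2 .$$
Write $\hat\theta_n$ and $\hat s_n$ for their values at the counts of $G_n$. Neither depends on $R$.

**Theorem 4.** *Fix $k\ge2$ and $R>1$. Let $G_n$ be generated by $f^{(n)}\in\mathcal F_R$, and suppose that $N_{>k}(n)\to\infty$ in probability. Then*
$$\frac{\log\hat\theta_n-\log f^{(n)}_k}{\hat s_n}\rightsquigarrow N(0,1).$$
*Moreover, $\hat s_n\sqrt{N_{>k}(n)}$ and its reciprocal are bounded in probability.*

With $z_{\alpha/2}$ the upper normal quantile, the interval with endpoints $\hat\theta_n\exp(\pm z_{\alpha/2}\hat s_n)$ therefore has coverage tending to $1-\alpha$. This holds uniformly over any subset of $\mathcal F_R$ on which $N_{>k}(n)\to\infty$ uniformly in probability.

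## 4. Proof of Theorem 4

At most two twigs contain one of the two initial vertices. In Sections 4.1 and 4.2 we omit them, since a bounded change of $X$ affects neither Lemma 5(a) nor Proposition 6. Each twig is then the family tree $T_v$ of a child $v$ of a hub.

### 4.1. Orders of magnitude

Let $D_r(t)$ count the vertices with at least $r$ descendants, and put
$$M_r(t)=\sum_{\sigma_v\le t}(t-\sigma_v)^r.$$
The sequence $(M_r)$ is log-convex. In this subsection the implied constants are random. They do not depend on time, and they are bounded in probability uniformly over $\mathcal F_R$.

**Lemma 5.**

*(a) For $k\le r\le L$ and $\tau_3\le t<\tau_\infty$, we have $H_r\asymp1+N_{>r}\asymp1+D_r\asymp M_r$.*

*(b) Let $\phi$ be null and supported on $\mathcal T$, with $|\phi|\le1$. Given the past, the increment of $X(\phi)$ from $G_i$ to $G_{i+1}$ has mean $O(i^{-1/3})$.*

*Proof.* At least half of the vertices have degree at most two, so $F(G_i)\ge i/(2R)$. By the strong law for the $\mathcal E_i$, the variable $\Delta=\sup_i(\tau_{2i}-\tau_i)$ is bounded in probability.

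The population at least doubles in every period of length $\Delta$. Hence the number of vertices of age at least $i\Delta$ is at most $2^{2-i}$ times the number with age in $[\Delta,2\Delta)$. It follows that
$$M_r\asymp\sum_{\sigma_v\le t}e_r(t-\sigma_v),\qquad M_{r+1}\lesssim M_r.\tag{7}$$
Each of the finitely many local martingales $\xi$ below satisfies $|\xi|\lesssim(1+\langle\xi\rangle)^{2/3}$. This follows from Doob's inequality on dyadic ranges of the predictable variation $\langle\xi\rangle$.

(a) For $1\le r\le2L+1$, the counting process $D_r$ has intensity $\lesssim D_{r-1}$, and $D_0=M_0$. Since $\int_0^tM_{r-1}=M_r/r$ and $t^r\le M_r$, induction gives $D_r\lesssim1+M_r$.

For $|T|\le2L+1$ let $Y_T$ count the vertices with $T_v=T$, and put $Z_T=Y_T-\sum_vp_T(t-\sigma_v)$. Newborn vertices contribute equally to the two terms. So the forward equations give
$$dZ_T=\Big(-F(T)Z_T+\sum_{|S|=|T|-1}Q(S,T)Z_S\Big)dt+d\xi_T,\qquad\langle\xi_T\rangle\lesssim1+M_{|T|}.$$
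Consequently
$$|Z_T(t)|\lesssim\sup_{u\le t}|\xi_T(u)|+\sum_{|S|=|T|-1}\int_0^te^{-(t-u)}|Z_S(u)|\,du.$$
Induction and Jensen's inequality give $|Z_T|\lesssim(1+M_{|T|})^{2/3}$. For $t\ge\tau_3$ we have $M_r\gtrsim1$, so (2) and (7) yield $1+Y_T\asymp M_{|T|}$.

Now $Y_{B_{0,r}}\le N_{>r}\le D_r$ and $H_r\le1+D_r$. It remains to bound $H_r$ from below.

A star $B_{0,r}$ that is not a twig is either rooted at an initial vertex, or has a parent with at most $L$ children and more than $r$ descendants. Therefore $H_r\ge cM_r-CM_{r+1}$.

Next consider the tree whose root has $L+1$ children, one carrying $B_{0,r}$ and the others leaves. Each copy of it contains a twig, so
$$H_r\gtrsim M_{r+L+1}\ge M_r(M_{r+1}/M_r)^{L+1}.$$
Whatever the value of $M_{r+1}/M_r$, one of these two bounds gives $H_r\gtrsim M_r$.

(b) The space of null characteristics supported on $|T|\le L$ is invariant under $Q$, because $\overline{Q\phi}=\bar\phi'$. Its elements vanish at $P_0$. On it $\|e^{tQ}\|\lesssim e^{-t/2}$, since $Q$ is triangular with diagonal entries at most $-1$.

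For $\phi$ in this space, let $Z_j(\phi)$ be the sum of $\phi(T_v)$ over the vertices whose parent has exactly $j\le L$ children. Let $Z_{L+1}(\phi)$ be the sum over the children of hubs, and $Z_0=0$. Then
$$dZ_j(\phi)=\big(Z_j(Q\phi)+f_jZ_{j-1}(\phi)-1_{\{j\le L\}}f_{j+1}Z_j(\phi)\big)dt+d\xi_j(\phi).$$
Only births at non-hubs cause jumps, and the jumps are bounded. So $\langle\xi_j(\phi)\rangle\lesssim M_1\lesssim M_0$.

This linear system is exponentially stable, whence $|Z_j(\phi)|\lesssim M_0^{2/3}$. The conditional mean in (b) equals $(Z_{L+1}(Q\phi)+f_{L+1}Z_L(\phi))/F(G_i)$, which is $O(i^{-1/3})$. ∎

### 4.2. A central limit theorem without convergence of the variance

Write $\nu h=\int h\,d\nu$. Call $X\in[0,\infty)^{\mathcal T}$ *$A$-admissible* for $f$ if the following hold.

1. There is a positive log-convex sequence $(M_r)$ with $A^{-1}\le H_r/M_r\le A$ for $k\le r\le L$.
2. For each $k\le r\le L$ there is a finite measure $\nu_r$ on $(0,\infty)$ such that $|X_T-\nu_rp_T|\le A\sqrt{H_r}$ whenever $r\le|T|\le L$.

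**Proposition 6.**

*(a) The probability that the counts of $G_n$ are $A$-admissible tends to one as $A\to\infty$, uniformly in $n\ge3$ and $f\in\mathcal F_R$.*

*(b) In the setting of Theorem 4, let $\phi_n$ be null for $f^{(n)}$, supported on $\mathcal T$ and uniformly bounded. For every bounded Lipschitz function $\Psi$,*
$$\mathbb E\Big[\Psi(X/H)\Big(e^{\mathrm iX(\phi_n)/\sqrt H}-e^{-X(\phi_n^2)/(2H)}\Big)\Big]\to0 .$$

*Proof.* **Independence at a fixed time.** Fix $r$ and $t$, and work on the event $t<\tau_\infty$. Mark the roots of the twigs with at least $r$ edges and delete their strict descendants. Let $\mathcal G$ record the remaining tree, its birth times and the marks. Then $H_r$ is $\mathcal G$-measurable.

Replacing these twigs by other trees with between $r$ and $L$ edges changes neither the hubs nor the marks. The joint density of the tree and its birth times is a product over the vertices. So, given $\mathcal G$, the marked twigs are independent. A twig of age $a$ has shape $T$ with probability $p_T(a)/q(a)$, where $q=\sum_{r\le|S|\le L}p_S$. In particular,
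$$\mathbb E[X_T\mid\mathcal G]=\nu p_T\quad(r\le|T|\le L),\qquad\nu=\sum_{v\text{ marked}}\frac{\delta_{t-\sigma_v}}{q(t-\sigma_v)}.\tag{8}$$

**The window.** Fix $K\ge1$. For a tree $G$ with $i$ vertices put
$$\omega(G)=\frac1{2K\sqrt{H_r(G)}}\exp\Big(-\frac{|i-n|}{K\sqrt{H_r(G)}}\Big),\qquad\Omega=\omega F.$$
Write $h=H_r(G_n)$. One attachment changes the counts by a bounded amount, so $|H_r(G_i)-h|\le C|i-n|$. For $|i-n|\le h/(2C)$ we have $H_r(G_i)\asymp h$. For the other $i$ we have $\omega(G_i)\le\exp(-c\sqrt{|i-n|}/K)$.

Thus $\sum_i\omega(G_i)$ is bounded by a deterministic constant depending on $K$. As $h\to\infty$ this sum tends to $1$, and the part with $|i-n|>x\sqrt h$ tends to $e^{-x/K}$. For bounded $\Gamma$,
$$\mathbb E\sum_i\omega(G_i)\Gamma(G_i)=\int_0^\infty\mathbb E\big[(\Omega\Gamma)(G(t));\,t<\tau_\infty\big]\,dt.\tag{9}$$

Changing one marked twig changes the number of vertices and $F$ by bounded amounts, and $F\gtrsim H_r$. So it changes $\log\Omega$ by at most $C/(K\sqrt{H_r})+C/H_r$.

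A function $U$ of independent variables with bounded differences $c_i$ satisfies $\mathbb Ee^{s(U-\mathbb EU)}\le e^{s^2\sum c_i^2/8}$ [8]. Taking $s=2$ and using Jensen's inequality, we get
$$\operatorname{Var}(\Omega\mid\mathcal G)\le C\,(K^{-2}+H_r^{-1})\,\mathbb E[\Omega\mid\mathcal G]^2,\tag{10}$$
with $C$ free of $K$.

**Proof of (a).** The first condition is Lemma 5(a). For the second take $K=1$. Call a time $t$ *bad* if $|X_T-\nu p_T|>x\sqrt{H_r}$ for some $T$ in (8). Given $\mathcal G$, this has probability at most $C/x^2$. By Cauchy–Schwarz, (10) and (9),
$$\mathbb E\int_0^{\tau_\infty}\Omega(G(t))1_{\{t\text{ bad}\}}\,dt\le C/x.$$

Let $d=\lceil\sqrt h\rceil$. If every $t\in[\tau_n,\tau_{n+d})$ is bad, then the integral is at least
$$c\inf_{m\ge1}m^{-1}\sum_{i=n}^{n+m-1}\mathcal E_i.$$
This variable is positive, and its law depends on neither $n$ nor $f$. So the interval contains a good time with probability tending uniformly to one as $x\to\infty$. The counts at that time differ from those of $G_n$ by $O(\sqrt h)$, and its measure $\nu$ serves as $\nu_r$.

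**Proof of (b).** Take $r=k$, and let $\Gamma$ be the function inside the expectation. By Lemma 5(a), $h\to\infty$ in probability.

Given $\mathcal G$, the variable $X(\phi_n)$ is a sum of $H-1$ bounded independent terms. They are centred because $\phi_n$ is null. Also, $X/H$ is within $O(H^{-1/2})$ of its conditional mean in $L^2$. Expanding the characteristic functions gives $|\mathbb E[\Gamma\mid\mathcal G]|\le CH^{-1/2}$. With (10) and (9),
$$\Big|\mathbb E\sum_i\omega(G_i)\Gamma(G_i)\Big|\le C\,\mathbb E\sum_i\omega(G_i)\big(K^{-1}+H(G_i)^{-1/2}\big)\to C/K.\tag{11}$$

It remains to remove the window. Let $\xi_i$ be the martingale part of $X(\phi_n)$ along the sequence $(G_i)$. Azuma's inequality and a union bound over $i$ give
$$\sup_{i\ne n}\frac{|\xi_i-\xi_n|}{|i-n|^{2/3}}=O_P(1).$$
With Lemma 5(b), this shows that $X(\phi_n)$ varies by $o_P(\sqrt h)$ over $|i-n|\le x\sqrt h$, for each fixed $x$.

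On that range the counts vary by $O(\sqrt h)$, and $X(\phi_n)=O_P(\sqrt h)$ by (a). Hence $\Gamma(G_i)-\Gamma(G_n)\to0$ in probability, uniformly on the range. It follows that $\sum_i\omega(G_i)\Gamma(G_i)-\Gamma(G_n)$ is bounded and tends to zero in probability. By (11), $\limsup|\mathbb E\Gamma(G_n)|\le C/K$. Let $K\to\infty$. ∎

### 4.3. Linearization of the estimator

Let $\Pi_n$ be the orthogonal projection of $\mathbb R^{\mathcal T}$ onto the null characteristics of $f^{(n)}$. The next lemma is deterministic.

**Lemma 7.** *Let $X=X^{(n)}$ be $A$-admissible for $f=f^{(n)}\in\mathcal F_R$, with $A$ fixed. Suppose that $H\to\infty$, $X/H\to\pi$ and $\Pi_n\to\Pi$, and that $f_j^{(n)}$ converges for $j\le2L+2$. Then*
$$\sqrt H\,\log\frac{\hat\theta(X)}{f_k}=\phi_\pi\cdot\frac{\Pi_nX}{\sqrt H}+o(1).\tag{12}$$
*Here $\phi_\pi$ is a measurable function of $\pi$ and of the limit of $f^{(n)}$. It satisfies $\Pi\phi_\pi=\phi_\pi$ and $\pi(\phi_\pi^2)>0$.*

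*Proof.* Let $E_r=\max_{j\le r}|\hat f_j^{[r]}-f_j|$. Call level $r$ *active* if $H_r>H^{\gamma_r}$. We show by downward induction that $E_r=o(1)$ at active levels, and that at all levels
$$E_rH_r\lesssim H^{1/6}H_r^{1/3}+H^{\gamma_r}.\tag{13}$$
At inactive levels (13) is immediate.

For $\nu=\nu_r$ put $m_i=\nu e_i$. By (2) and admissibility, for $r\le|T|\le L$ and $r\le i\le L$,
$$\nu p_T\asymp m_{|T|},\qquad H_i-O(\sqrt{H_r})\lesssim m_i\lesssim H_i+\sqrt{H_r}.\tag{14}$$

We also need a bound for measures $\kappa$ whose density on $(0,1)$ is at least a constant times $u^b\int_{t>u}e_a(t-u)\,\nu(dt)$. Such a measure satisfies
$$\iint_{(0,1)^2}(u-u')^2\,d\kappa\,d\kappa\gtrsim m_{a+b+1}m_{a+b+3}.\tag{15}$$
Indeed, for $s=t\wedge1$ and every $u'$, we have $\int_0^s(u-u')^2(s-u)^au^b\,du\gtrsim s^{a+b+3}$.

**Direct steps.** Let $r\ge r_0$ be active, and put $\Lambda=(H/H_r)^{1/108}$. Then
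$$\Lambda^{18}/\sqrt{H_r}=H^{1/6}H_r^{-2/3}\to0.$$
Log-convexity gives $H_{r+i}\gtrsim H_r\Lambda^{-i}$. By (14), $m_{r+i}\gtrsim H_r\Lambda^{-i}$ for $0\le i\le7$.

Replace $X_T$ by $\nu p_T$ in the two linear systems. They then hold exactly, and their entries are $O(H_r)$. We bound their determinants from below.

By (4), the last two rows of (3) have determinant
$$\eta\big(2(\nu v_2)^2-3\,\nu v_1\,\nu v_3\big)=-\frac\eta4\iint(\chi(u)-\chi(u'))^2\,d\kappa\,d\kappa,$$
where $\kappa$ has density $f_2e^{-(x_r+\eta)u}\chi(u)\int_{t>u}p_r(t-u)\,\nu(dt)$. By (15), its absolute value is $\gtrsim|\eta|m_{r+2}m_{r+4}$.

The first two rows have determinant $\nu p_r\,\nu\bar y_{r,1}+O(|\eta|m_rm_{r+2})$. This is $\gtrsim m_rm_{r+2}$ when $|\eta|$ is below a small constant.

In either case the least singular value is $\gtrsim H_r\Lambda^{-6}$. Passing to $X$ perturbs the entries by $O(\sqrt{H_r})$. So $f_2$ and $f_3$ are recovered with error $O(\Lambda^6/\sqrt{H_r})$.

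Up to sign, the determinant of (5) is
$$\frac12\iint\big(e^{-f_2u'}-e^{-f_2u}\big)\big(\zeta(u)-\zeta(u')\big)\,d\kappa\,d\kappa,\qquad\zeta=h_+/h_-,$$
where now $\kappa$ has density $e^{-(\eta+5f_2)u}h_-(u)\int_{t>u}p_4(t-u)\,\nu(dt)$.

The function $h_-$ is a multiple of a convolution of exponentials. So it is log-concave, and $(\log h_-)'\to\infty$ at zero. Differentiating
$$\zeta(u)=f_j\int_0^ue^{-\mu v}\,\frac{h_-(u-v)}{h_-(u)}\,dv$$
shows that $\zeta'>0$ on $(0,\infty)$. Also $\zeta'(0)=f_j/(r+1)$, so $\zeta'\gtrsim1$ on $[0,1]$ by compactness.

By (15), the determinant is $\gtrsim m_{r+5}m_{r+7}$ in absolute value. So the least singular value is $\gtrsim H_r\Lambda^{-12}$. Using $X$ and the estimated $(f_2,f_3)$ perturbs the entries by $O(\Lambda^6\sqrt{H_r})$. Hence $E_r\lesssim\Lambda^{18}/\sqrt{H_r}$, as required.

**Refinement steps.** Let $r<r_0$ be active. Extend $g$ by $g_i=f_i$ for $i>2r+1$. By the induction hypothesis, $g\in\mathcal F_{2R}$ eventually.

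Put $\delta=\psi^g_{r,j}-\psi^f_{r,j}$ and $B=B_{r-j,j}$. By Lemma 3, the mean of $\delta$ under $f$ is
$$\sum_T\psi^g_{r,j}(T)(p_T^f-p_T^g)+\Big(\frac{p_B^g}{w_j^g}-\frac{p_B^f}{w_j^f}\Big)-(p_r^g-p_r^f).$$
Both $p_B/w_j$ and $p_r$ have the form $\langle1,z_1,\dots,z_r\rangle$. So (1) and (2) give
$$|\bar\delta|\lesssim\sum_{i\le2r+1}|g_i-f_i|\,e_{\max(i,r+1)}.$$
Integrate against $\nu_{r+1}$, and use (14) at level $r+1$ together with (13). This gives
$$|X(\delta)|\lesssim\sqrt{H_{r+1}}+\sum_{i=r+1}^{2r+1}E_iH_i\lesssim H^{1/6}H_{r+1}^{1/3}+H^{\gamma_{r+1}}.\tag{16}$$

By the definition of $\hat w_j$,
$$\frac{w_j}{\hat w_j}=1-\frac{w_j}{X_B}\big(X(\phi_{r,j})-X(\delta)\big).\tag{17}$$
Here $X_B\gtrsim H_r$ by (14), and $X(\phi_{r,j})=O(\sqrt{H_r})$ by admissibility. Since $\gamma_r>\gamma_{r+1}>1/4$, we obtain $E_r=o(1)$ and (13). The induction is complete.

To prove (12), it suffices to find null characteristics $\phi_n\to\phi_\pi$ with
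$$\log(\hat\theta/f_k)=X(\phi_n)/H+o(H^{-1/2}).$$
There are two cases, and $\pi$ determines which one occurs.

**Case 1: $H_{k+1}/H$ has a positive limit.** By log-convexity, $H_r\asymp H$ for all $r$. So all levels are active and every $\pi_T$ is positive. Let $\Theta$ be the rational function computed by the algorithm without defaults. It is homogeneous of degree zero. The bounds above show that none of its denominators vanishes near $\pi$.

If $x$ is near $\pi$ and orthogonal to the null characteristics of some $g$, then every step returns $g$ exactly. So $\Theta(x)=g_k$.

Put $x_n=(\nu_kp_T/H)_T$ and $\phi_n=\nabla\log\Theta(x_n)$. Since $\Theta$ is constant near $x_n$ on the kernel of $\Pi_n$, the vector $\phi_n$ is null. It converges to $\phi_\pi=\nabla\log\Theta(\pi)$. Taylor's formula and $X/H-x_n=O(H^{-1/2})$ give the expansion.

Finally, differentiate $\Theta((\nu_kp_T^g/H)_T)=g_k$ with respect to $g_k$. The inner derivative is bounded by (2) and (14), so $\phi_\pi\ne0$.

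**Case 2: $H_{k+1}/H\to0$.** For $r=k$ the bound (16) is $o(\sqrt H)$. Moreover $X_{B_{k-j,j}}/(w_jH)\to\pi_{P_k}>0$. With the convention $\phi_{k,1}=0$, equation (17) gives the expansion for
$$\phi_n=(\phi_{k,k}-\phi_{k,k-1})/\pi_{P_k}.$$
Since $\pi$ is carried by the trees with $k$ edges, we find at the limit of $f^{(n)}$ that
$$\pi(\phi_\pi^2)=\frac{1/w_k+1/w_{k-1}}{\pi_{P_k}}=\frac{1+f_k}{\pi_{B_{0,k}}}>0.\qquad∎\tag{18}$$

### 4.4. Conclusion of the proof

Let $A_n$ be the least integer for which the counts of $G_n$ are $A_n$-admissible, and put $W_n=\Pi_nX/\sqrt H$. Both are bounded in probability by Proposition 6(a).

Every subsequence therefore has a further subsequence along which $\Pi_n$ and the first $2L+2$ values of $f^{(n)}$ converge, and
$$(A_n,\,1/H,\,X/H,\,W_n)\rightsquigarrow(A,0,\pi,W).$$
Apply Proposition 6(b) with $\phi_n=\Pi_nu$, for $u\in\mathbb R^{\mathcal T}$. It shows that, given $\pi$, the vector $W$ is centred normal with covariance $\Pi\operatorname{diag}(\pi)\Pi$.

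By Skorokhod's theorem we may assume that the convergence is almost sure. Lemma 7 then applies to $X$. It also applies to each $X+\sqrt{X_T}1_T$, which is admissible with a larger constant and has the same limit $\pi$. Subtracting the expansions (12) gives
$$H\hat s_n^2\to\sum_T\pi_T\phi_\pi(T)^2\in(0,\infty),\qquad\frac{\log(\hat\theta_n/f_k^{(n)})}{\hat s_n}\to\frac{\phi_\pi\cdot W}{\sqrt{\pi(\phi_\pi^2)}}.$$
The last variable is standard normal given $\pi$, and hence also unconditionally. Since $H\asymp1+N_{>k}$ by Lemma 5(a), both assertions follow. ∎

## 5. Consequences and optimality

For fixed $f$, the hypothesis of Theorem 4 can be checked by a series. Related criteria for the subtrees of explosive trees appear in [11, 7].

**Corollary 8.** *Let $f$ be fixed and suppose that*
$$\sum_{i\ge1}\Big(\sum_{j>i}\frac1{f_j}\Big)^k=\infty,\tag{19}$$
*which includes every $f$ with $\sum_j1/f_j=\infty$. Then the conclusions of Theorem 4 hold. In addition:*

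*(a) If $1$ is interior to the range of $\lambda\mapsto\sum_{i\ge1}\prod_{j\le i}f_j/(\lambda+f_j)$, as assumed in [5], then $\sqrt n(\hat\theta_n-f_k)$ has a nondegenerate centred normal limit.*

*(b) If $\sum_j1/f_j<\infty$, then $\sqrt{N_{>k}(n)}\,\log(\hat\theta_n/f_k)\rightsquigarrow N(0,1+f_k)$.*

*Proof.* Suppose that $N_{>k}$ stays bounded with positive probability. On that event $D_k$ and $M_k$ stay bounded, by Lemma 5(a). So $\tau_\infty<\infty$, the limit tree has finite height, and some vertex has infinitely many children before $\tau_\infty$. In particular $\sum_j1/f_j<\infty$.

For a fixed individual, let $U_i$ be the time from the birth of its $i$th child until it has infinitely many. There are countably many individuals. So, for one of them, $\sum_iU_i^k$ is bounded by a constant on an event $\mathcal A$ of positive probability.

The variable $U_i$ is a sum of independent exponentials, with mean $u_i=\sum_{j>i}1/f_j$. Therefore
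$$\mathbb P(U_i\le\delta u_i)\le e\,\mathbb Ee^{-U_i/(\delta u_i)}\le e\delta,\qquad\mathbb E[U_i^k;\mathcal A]\ge\delta^ku_i^k\big(\mathbb P(\mathcal A)-e\delta\big).$$
For small $\delta$, summing over $i$ contradicts (19). This is the argument of Jeulin's lemma. Hence $N_{>k}(n)\to\infty$ almost surely, and Theorem 4 applies.

In case (a), the empirical distribution of the subtrees $T_v$ converges almost surely to a deterministic law, and $N_{>k}/n$ has a positive limit [13]. Up to $O(1)$, each $X_T$ is a sum over $v$ of a bounded function of $T_v$: count all copies of $T$, and subtract those below non-hubs. So $H/n$ and $X/H$ have deterministic limits, the first being positive. Section 4.4 gives the claim.

In case (b) we have $\tau_\infty<\infty$. For each $\delta>0$, only finitely many vertices reach age $\delta$ before $\tau_\infty$. Hence $M_{k+1}=o(M_k)$, and Case 2 of Lemma 7 applies. Moreover $X_{B_{0,k}}=N_{>k}-O(1+D_{k+1})\sim N_{>k}$. Now use (18). ∎

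For $f_j=j^p$, Theorem 1 of [14] turns (b) into a normal limit at rate $n^{(1-k(p-1))/2}$ when $1<p<1+1/k$, and at rate $\sqrt{\log n}$ when $p=1+1/k$. For larger $p$ the count $N_{>k}$ stays bounded [11].

The next bound shows that the order of the length cannot be improved on average over $f_k$. It also explains why $N_{>k}$ must diverge.

**Proposition 9.** *Fix $n$ and all values of $f$ other than $f_k=\theta$. Let $I$ be any interval computed from these values and the complete history of $G_n$. For every $c>0$,*
$$\int_0^\infty\mathbb P_\theta\Big(\log\theta\in I,\ |I|\le\frac c{\sqrt{1+N_{>k}(n)}}\Big)e^{-\theta}\,d\theta\le\frac c{\sqrt{2\pi}}.$$

*Proof.* Reveal the birth times as well. As observed in [5], the number of attachments to vertices of degree $k$ equals $N_{>k}(n)$. So the likelihood is proportional to $\theta^{N_{>k}}\exp(-\theta\int_0^{\tau_n}N_k\,dt)$.

Under the prior $e^{-\theta}d\theta$, the posterior is a gamma law with shape $x=1+N_{>k}$. The posterior density of $\log\theta$ is at most $x^xe^{-x}/\Gamma(x)\le\sqrt{x/2\pi}$. Integrate this bound over $I$, and then over the data. ∎

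The constant $L$ is very large, so in full generality Theorem 4 establishes what is possible rather than a practical method. The long recursion is needed only when almost all vertices are young.

If in addition $f_j\le Rj$ for all $j$, a much smaller estimator suffices. In that case $F(G_i)\le2Ri$, so every $M_r(\tau_n)$ is of order $n$ in probability. One may take $L=k+7$ and perform only the direct step, at level $r=k$. Sections 4.1 and 4.2 are unchanged, the direct step is analysed with $\Lambda=1$, and only Case 1 occurs. Theorem 4 therefore holds on this class for an estimator obtained by solving the two linear systems (3) and (5).
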